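\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Gates}{\mathcal{G}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Dv}{Div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The cost of Lagrangian controllability]{The cost of Lagrangian controllability at low Reynolds number, reversible circuits and the permanent}
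\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Glass and Horsin proved that a boundary control can bring a portion of a quasi-static Stokes fluid arbitrarily close to a prescribed position. We bound the cost of doing so from below, target by target, when the control acts on one boundary component and the portion must stay in a fixed compact subset of the domain. Up to a polynomial and to the logarithm of the accuracy, the cost is at least the size of the smallest reversible circuit performing the same transport on the binary digits of the coordinates, without blank memory. If the error is measured in volume, and the initial set and the target lie in a small enough cube, this bound is attained for every target, in the same polynomial sense. For the $C^1$ error there is a further obstruction. We give an explicit smooth plane curve which is approached in volume at polylogarithmic cost, but not in $C^1$ unless the permanent has Boolean circuits of polynomial size.
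\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a smooth bounded connected open subset of $\R^N$, $N=2$ or $3$, and let $\Sigma$ be a nonempty open subset of one connected component of $\partial\Omega$. We study a very viscous fluid which fills $\Omega$ and is set in motion through $\Sigma$. Its velocity $u$ and pressure $p$ obey the quasi-static Stokes system
\begin{subequations}\label{eq:stokes}
\begin{gather}
-\Delta u+\nabla p=0,\quad \dv u=0\quad\text{in }[0,1]\times\Omega,\\
u=0\quad\text{on }[0,1]\times(\partial\Omega\setminus\Sigma).
\end{gather}
\end{subequations}
The values of $u$ on $\Sigma$ are at our disposal. The particles follow the flow $\phi^u_t$, given by $\partial_t\phi^u_t=u(t,\phi^u_t)$ and $\phi^u_0=\id$.

Glass and Horsin \cite{GH16} deduced from a Runge theorem that this flow can bring a given Jordan curve or surface arbitrarily close to another one. They also noticed that the analyticity of $u$ inside $\Omega$ prevents exact steering in general. Their argument gives no estimate of the control, and this leaves two questions.

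\medskip
The first is how the size of the best control depends on the target. Gronwall's lemma shows that details of size $2^{-n}$ cost at least a multiple of $n$, but it does not distinguish between two patterns of the same fineness. We show that the relevant quantity is the number of reversible logical gates needed to rearrange the digits of the coordinates so that the initial set becomes the target. For motions which stay away from $\partial\Omega$, this number gives a lower bound. For small portions of fluid, with the error measured in volume, it determines the cost up to a polynomial. Among patterns of fineness $2^{-n}$, some cost a power of $n$ and others a power of $2^n$.

\medskip
The second is whether it costs more to approach the target as a curve, as in \cite{GH16}, than to approach its interior in volume. An area-preserving flow which draws a graph also keeps track of the area under it. We use this to construct a curve, computable in polynomial time, such that any cheap control drawing it would compute permanents.

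\medskip
Approximate Lagrangian controllability is also known for the Euler equation \cite{GH10,GH12}, for the Navier--Stokes equation with Navier conditions \cite{LSZ}, and in perforated domains \cite{HLS}. The closest quantitative work is that of Horsin and Kavian \cite{HK}, who analyze the instability of the linear problem solved at each instant in the inviscid case. The cost of Runge approximation for scalar elliptic equations was studied by R\"uland and Salo \cite{RS}. These estimates concern a single velocity field. They do not bound the Lagrangian cost from below, since the path followed by the fluid is free.

Several of our ideas come from other fields. The comparison of a control cost with a number of gates is modelled on the work of Nielsen, Dowling, Gu and Doherty on quantum circuits \cite{NDGD}, and Proposition~\ref{prop:fast} is an analogue of the Solovay--Kitaev theorem \cite{DN}. Computing on digits with area-preserving maps goes back to Moore \cite{Moore}, and was used for Euler flows in \cite{CMPP}. Computing with memory that cannot be erased is the subject of \cite{BC,BCKLS}. Finally, Friedman \cite{Fr} encoded counting problems in integrals of easily computed functions.

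\section{Main results}

We choose the unit of length and the origin so that $\overline\Omega\subset(0,1)^N$. We fix an open set $\omega$ with $\overline\omega\subset\Omega$, and a smooth Jordan curve or surface $\gamma_0$ whose interior $D_0$ satisfies $\overline{D_0}\subset\omega$. A \emph{control} is a velocity field $u\in C^\infty([0,1]\times\overline\Omega)$ solving \eqref{eq:stokes}. In this setting the result of \cite{GH16} reads as follows.

\begin{theorem}[Glass, Horsin]\label{th:GH}
Let $\gamma_1$ be a smooth Jordan curve or surface, isotopic to $\gamma_0$ in $\Omega$ and enclosing the same volume. For all $k$ and $\eps>0$, some control keeps $\phi^u_t(\gamma_0)$ in $\Omega$ and brings it within $\eps$ of $\gamma_1$ in $C^k$, up to parameterization.
\end{theorem}

We measure controls in the following way.

\begin{definition}
The \emph{cost} of a control is $J(u)=\int_0^1\|u(t)\|_{H^1(\Omega)}\,dt$. The control is \emph{confining} if $\phi_t^u(\overline{D_0})\subset\omega$ for all $t$. For a measurable set $D_1\subset\Omega$ with $|D_1|=|D_0|$, we put
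\[
\Cost(D_1,\eps)=\inf\big\{J(u)\ :\ u\text{ is confining and }|\phi_1^u(D_0)\sd D_1|\le\eps\big\}.
\]
\end{definition}

The cost does not change when time is reparameterized. Its square is the infimum of the energy $\int_0^1\|u\|_{H^1}^2\,dt$ over the reparameterizations of the motion.

\medskip
Next we write the coordinates of $x\in[0,1)^N$ in base two, $x_i=\sum_{l\ge1}x_{i,l}2^{-l}$, and call $l$ the \emph{rank} of the digit $x_{i,l}$.

\begin{definition}
A \emph{gate} flips one specified digit if zero, one or two other specified digits all equal $1$. (These are the NOT, controlled NOT and Toffoli gates.) A \emph{reversible circuit} of size at most $S$ is a composition of at most $S$ gates involving digits of rank at most $S$. We denote by $\Gates(D_1,\eps)$ the least size of a reversible circuit $P$ such that $|P(D_0)\sd D_1|\le\eps$.
\end{definition}

Such a circuit permutes the dyadic cubes of side $2^{-S}$ by translations. It has no digits set to zero in advance and it can discard none, which is the discrete counterpart of incompressibility. The term \emph{Boolean circuit} will refer to ordinary circuits of AND, OR and NOT gates with at most two inputs.

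Our first result is the lower bound.

\begin{theorem}\label{th:lower}
There is $C$, depending only on $\Omega$, $\omega$ and $\gamma_0$, such that for every measurable $D_1\subset\Omega$ with $|D_1|=|D_0|$ and every $\eps\in(0,1/2)$,
\[
\Gates(D_1,2\eps)\le C\big(\Cost(D_1,\eps)+\log(1/\eps)\big)^C .
\]
\end{theorem}

The second shows that, for small portions of fluid, there is no target for which this bound can be improved by more than a polynomial.

\begin{theorem}\label{th:upper}
There is $R_N$, depending only on $N$, with the following property. Let $Q$ be a dyadic cube of side $\ell$ whose $R_N\ell$-neighborhood lies in $\omega$, and assume $\overline{D_0}\subset Q$. Then there is $C$, depending only on $\Omega$, $\Sigma$, $Q$ and $\gamma_0$, such that for every measurable $D_1\subset Q$ with $|D_1|=|D_0|$ and every $\eps\in(0,1/2)$,
\[
\Cost(D_1,2\eps)\le C\big(\Gates(D_1,\eps)+\log(1/\eps)\big)^C .
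\]
\end{theorem}

We now turn to the error used in Theorem~\ref{th:GH}. Let $N=2$ and let $\gamma_1$ be a smooth Jordan curve with a fixed regular parameterization. We denote by $\Cost^1(\gamma_1,\eps)$ the infimum of $J(u)$ over the confining controls for which some parameterization of $\phi_1^u(\gamma_0)$ is within $\eps$ of $\gamma_1$ in $C^1(\mathbb S^1)$. We denote by $\mathrm{Per}(n)$ the least size of a Boolean circuit computing the permanent of $n\times n$ matrices with entries in $\{0,1\}$.

\begin{theorem}\label{th:per}
Let $N=2$, let $Q$ be as in Theorem~\ref{th:upper}, and let $\gamma_0$ be the circle of radius $3\ell/8$ concentric with $Q$. There is an explicit $f\in C_c^\infty(\R)$, which can be evaluated within $2^{-S}$ in time polynomial in $S$, such that the image $\gamma_1$ of $\gamma_0$ under $(x_1,x_2)\mapsto(x_1,x_2+f(x_1))$ and its interior $D_1$ satisfy
\begin{align}
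\Cost(D_1,\eps)&\le C\big(1+\log(1/\eps)\big)^C&&\text{for all }\eps\in(0,1/2),\label{eq:cheap}\\
\mathrm{Per}(n)&\le C\big(\Cost^1(\gamma_1,2^{-3n^3})+n\big)^C&&\text{for all }n\ge1.\label{eq:per}
\end{align}
\end{theorem}

\begin{remark}
Both inequalities are unconditional. If $\Cost^1(\gamma_1,\eps)$ were bounded by a power of $\log(1/\eps)$ as $\eps\to0$, then $\mathrm{Per}(n)$ would be polynomially bounded. By \cite{Val}, every problem in NP would then have Boolean circuits of polynomial size, and the polynomial hierarchy would collapse \cite{KL}. Unless this happens, Theorem~\ref{th:upper} is false for the $C^1$ error, and a curve which is easy to compute need not be cheap to draw.
\end{remark}

In the proofs, $C$ and $c$ are positive constants which depend on the geometry and may vary. We write $B(r)\subset\R^N$ and $\BB(r)\subset\CC^N$ for the balls centered at $0$. A holomorphic map is \emph{real} if it is real at real points. We use three standard facts.

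\smallskip\noindent
(F1) Stokes velocities are biharmonic. There is $C_0=C_0(N)\ge40$ such that a biharmonic function on $B(C_0r)$ extends holomorphically to $\BB(4r)$, where it is bounded by $C_r$ times its $L^2$ norm. Smallness propagates: if $g$ is biharmonic in a connected open set $O'$ containing a ball $O$ and a compact set $K$, then $\|g\|_{L^2(K)}\le C\|g\|_{L^2(O)}^\theta\|g\|_{L^2(O')}^{1-\theta}$, with $C$ and $\theta\in(0,1)$ independent of $g$.

\smallskip\noindent
(F2) We say that $g$ has \emph{order} $A\ge1$ if $|\partial^\alpha g|\le A^{|\alpha|+1}\alpha!^2$ for all $\alpha$. Cutoff functions of finite order exist, and all our cutoffs are chosen so. If $g$ has order $A$ and a fixed period, then $|\hat g(k)|\le CA\exp(-c\sqrt{|k|/A})$.

\smallskip\noindent
(F3) For an antisymmetric matrix field $a$, the field $(\Dv a)_i=\sum_j\partial_ja_{ij}$ is divergence free. For a field $V$ on a convex neighborhood of $0$, put $(\mathcal AV)_{ij}(z)=\int_0^1t^{N-2}\big(z_jV_i(tz)-z_iV_j(tz)\big)\,dt$. Then
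\[
\Dv\mathcal AV(z)=V(z)-z\int_0^1t^{N-1}(\dv V)(tz)\,dt .
\]

\section{Proof of Theorem \ref{th:lower}}\label{sec:lower}

An ordinary numerical scheme needs blank memory for its intermediate results. To avoid this we factor the flow into shears, which can be executed in place by the following form of a theorem of Ben-Or and Cleve \cite{BC}.

\begin{lemma}\label{lem:flip}
Let $S\ge2$ and $K\ge1$. The following maps are reversible circuits of size at most $S^{C(K)}$.
\begin{itemize}
\item[(a)] Flipping a digit of rank at most $S$ if $h=1$, where $h$ is computed from other digits of rank at most $S$ by a Boolean circuit of depth $K\log S$.
\item[(b)] The map $x_i\mapsto x_i+F$ modulo $1$, where $F\in2^{-S}\Z/\Z$ is computed in depth $K\log S$ from the first $S$ digits of the other coordinates.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d_1$ be the digit to flip, and let $d_2,d_3$ be digits of ranks $S+1$ and $S+2$. Denote by $T_{ab}(h)$ the map $d_a\mapsto d_a+hd_b$ over $\mathbb F_2$. It is a gate if $h$ is a digit or the constant $1$. Moreover
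\[
T_{ab}(h+h')=T_{ab}(h)T_{ab}(h'),\qquad T_{ab}(hh')=\big(T_{ac}(h)T_{cb}(h')\big)^2\quad\text{for }\{a,b,c\}=\{1,2,3\}.
\]
Since $h$ is given by a formula of depth $O(\log S)$ over $\mathbb F_2$, the map $T_{12}(h)$ is a product of $4^{O(\log S)}$ gates. Applying it, flipping $d_2$, and repeating these two operations gives (a).

For (b), the $l$-th digit of $x_i+F$ is $x_{i,l}$ plus a function of $F$ and of $x_{i,l+1},\dots,x_{i,S}$, of logarithmic depth. We apply (a) for $l=1,\dots,S$ in this order.
\end{proof}

Let $u$ be a confining control of cost $M$, and let $\delta>0$ be small. We set $L=C_1(M+\log(1/\delta))$ with $C_1$ large. We shall construct a reversible circuit $P$ of size at most $L^C$ such that
\begin{equation}\label{eq:simul}
|P-\phi_1^u|\le\delta\quad\text{on }D_0 .
\end{equation}
We work on the torus $\R^N/\Z^N$.

\medskip\noindent
{\bf Step 1. A periodic extension.}
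As $\Sigma$ lies in one component of $\partial\Omega$, the flux of $u(t)$ through each component vanishes. Hence a bounded linear operator extends $u(t)$ to a divergence free field $\tilde u\in H^1_0((0,1)^N)$, whose mean is necessarily zero. The periodic matrix field
\begin{equation}\label{eq:potential}
a_{ij}=\Delta^{-1}(\partial_j\tilde u_i-\partial_i\tilde u_j)
\end{equation}
satisfies $\Dv a=\tilde u$. It is biharmonic in $\Omega$ because the vorticity is harmonic. Take a cutoff $\chi$ supported in $\Omega$ and equal to $1$ near $\overline\omega$, and let $v=\Dv(\chi a)$. Then $v=u$ on $\omega$, and (F1) and (F2) give
\[
|\hat v(t,k)|\le C\|u(t)\|_{H^1}e^{-c\sqrt{|k|}} .
\]
In particular $\phi_1^v$ is $e^{CM}$-Lipschitz, and it equals $\phi_1^u$ on $\overline{D_0}$.

Let $v'$ be the truncation of $v$ to $|k|\le L^3$. Gronwall's lemma gives $|\phi_1^{v'}-\phi_1^v|\le Me^{CM-L}\le\delta/3$. With $\rho_0=L^{-3}$, we have $|v'|\le C\|u(t)\|_{H^1}$ for $|\im z|<2\rho_0$. Let $q$ be the constant of Step~2. Cutting the time interval, we write $\phi_1^{v'}$ as a product of $\nu\le L^C$ volume-preserving maps which, together with their inverses, are within $\rho_0^q$ of the identity for $|\im z|<\rho_0$. These maps are $2$-Lipschitz on the torus. If each is approximated within $\delta_1=2^{-\nu}\delta/3$, the product is approximated within $\delta/3$.

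\medskip\noindent
{\bf Step 2. Factorization into shears.}
A \emph{shear of degree $n$} is a map
\[
x\mapsto x+tb\cos(2\pi k\cdot x+\theta),\qquad b,k\in\Z^N,\quad b\cdot k=0,\quad|b|,|k|\le n,\quad|t|\le1 .
\]
Let $F=\id+E$ be real and holomorphic with Jacobian $1$, where $E$ is periodic and $|E|\le\eta\le\rho^q$ for $|\im z|<\rho$, with $\rho\le\rho_0$. Put $n=C\rho^{-1}\log(1/\eta)$. We claim that a product $\Psi$ of at most $Cn^N$ shears of degree $n$ satisfies
\begin{equation}\label{eq:newton0}
|\Psi\circ F-\id|\le\eta^{3/2}\quad\text{for }|\im z|<\rho/4 .
\end{equation}

Indeed, $\det(I+DE)=1$ implies $\dv E=O(\eta^2\rho^{-2})$ for $|\im z|<3\rho/4$. Discard the frequencies $|k|>n$ of $E$, and the component of $\hat E(k)$ along $k$ for the others. This changes $E$ by $O(n^C\eta^2)$ for $|\im z|<\rho/2$. What remains is a sum of at most $Cn^N$ fields $tb\cos(2\pi k\cdot z+\theta)$, each $O(\eta)$ on that strip. Here one uses $b=k_je_i-k_ie_j$ with $|k_j|$ maximal, and $b=e_i$ if $k=0$. Let $\Psi$ be the product of the shears with the opposite amplitudes. Cauchy's estimates give $\Psi\circ F-\id=O(n^C\eta^2)$ for $|\im z|<\rho/4$, which is \eqref{eq:newton0} if $q$ is large enough.

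The condition $\eta\le\rho^q$ is preserved, so the claim can be iterated. We start from the inverse of a factor of Step~1 and reach the accuracy $\delta_1$ in $O(\log L)$ iterations, during which $n\le L^C$. Thus $\phi_1^{v'}$ is within $\delta/3$ of a product of at most $L^C$ shears of degree $L^C$.

\medskip\noindent
{\bf Step 3. From shears to gates.}
By Euclid's algorithm, a product of at most $C|b|$ maps $x_i\mapsto x_i\pm x_j$ sends $b$ to a multiple of $e_1$. It conjugates the shear to $x_1\mapsto x_1+t'\cos(2\pi k'\cdot x+\theta)$, where $k'\in\Z^N$, $k_1'=0$, $|k'|\le2^{L^C}$ and $|t'|\le L^C$. We now have at most $L^C$ maps, each $2^{L^C}$-Lipschitz, which add to one coordinate a function of the others. We replace each function by an $S$-digit approximation computed from the first $S$ digits of its arguments. If $S$ is a large enough power of $L$, the total error is at most $\delta/3$.

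Sums and products of $O(S)$ numbers of $O(S)$ digits have Boolean circuits of depth $O(\log S)$; for products this is the theorem of Beame, Cook and Hoover \cite{BCH}. So one can compute in that depth first $k'\cdot x$ modulo $1$, and then a Taylor polynomial of degree $CS$ of the cosine. Lemma~\ref{lem:flip}(b) now gives \eqref{eq:simul}.

\medskip\noindent
{\bf Conclusion.}
By \eqref{eq:simul}, the set $P(D_0)\setminus\phi_1^u(D_0)$ lies in the $\delta$-neighborhood of $\phi_1^u(\gamma_0)$. Covering $\gamma_0$ by $C\delta^{1-N}$ balls of radius $\delta$, we see that this neighborhood has volume at most $Ce^{CM}\delta$. Since $P(D_0)$ and $\phi^u_1(D_0)$ have the same volume, the choice $\delta=\eps e^{-C(M+1)}$ gives $|P(D_0)\sd\phi_1^u(D_0)|\le\eps$. Theorem~\ref{th:lower} follows. \qed

\section{Approximation of flows at polylogarithmic cost}\label{sec:fast}

A flow which reads digits of rank $S$ must be accurate to $2^{-S}$, and we need this accuracy at a cost polynomial in $S$. In this section the coordinates are translated and dilated, which affects costs by a constant factor.

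Fix $r_0\ge2$. A \emph{stroke of order $A$} is the time-one map of a divergence free field of order $A$ supported in $B(r_0)$. A \emph{word of size $A$} is a composition of at most $A$ such strokes.

\begin{proposition}\label{prop:fast}
There is $R=R(N,r_0)$ such that the following holds if $B(R)\subset\omega$. For every word $w$ of size $A$ and every $\delta\in(0,1/2)$, some control $u$ satisfies
\[
J(u)\le C\big(A+\log(1/\delta)\big)^C,\qquad\phi^u_t(B(r_0))\subset B(R)\ \text{ for all }t,\qquad|\phi_1^u-w|\le\delta\ \text{ on }B(r_0).
\]
\end{proposition}

We call a field \emph{admissible} if it is a time-independent control. A map on a subset of $\CC^N$ is \emph{realized at cost $M$} if it is the time-one map of the holomorphic extension of a control of cost at most $M$, with trajectories in $\BB(R/C_0)$. Such maps are real and injective, and have Jacobian $1$. They can be inverted by reversing time. They can be composed by concatenating controls, after a change of time which makes each vanish near its endpoints; the costs then add.

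\subsection{Small analytic fields}

In this subsection $r$ is fixed and $4C_0r\le R$. The first lemma follows the duality argument of \cite{RS}.

\begin{lemma}\label{lem:runge}
There is $\alpha\ge1$ with the following property. If $h$ is harmonic in $\R^N$, $|\nabla h|\le1$ on $B(2C_0r)$ and $\eta\in(0,1)$, then some admissible $U$ satisfies $|U-\nabla h|\le\eta$ on $\BB(4r)$ and $\|U\|_{H^1}\le C\eta^{-\alpha}$.
\end{lemma}

\begin{proof}
Pushing a piece of $\Sigma$ outwards, we get a smooth connected $\widetilde\Omega\supset\Omega$ with $\partial\Omega\setminus\Sigma\subset\partial\widetilde\Omega$, which contains a closed ball $\overline O$ disjoint from $\overline\Omega$. Let $G$ send a force in $L^2(\widetilde\Omega)$ to the Stokes velocity vanishing on $\partial\widetilde\Omega$. This operator is self-adjoint, and $Gf|_\Omega$ is admissible when $f\in L^2(O)$.

Let $B=B(C_0r)$. Take a cutoff $\chi$ supported in $B(2C_0r)$ and equal to $1$ near $\overline B$. Put $V=\Dv(\chi\mathcal A\nabla h)$ and $F=-\Delta V$. Then $V=GF$, and $V=\nabla h$ near $\overline B$. Also $\|F\|_{L^2}\le C$, and $F$ is supported in a fixed compact subset of the connected set $\widetilde\Omega\setminus\overline B$. For $g\in L^2(B)$ the field $Gg$ is biharmonic in that set, so (F1) and Young's inequality give
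\[
|\langle V,g\rangle|=|\langle F,Gg\rangle|\le C\eta^{-\alpha}\|Gg\|_{L^2(O)}+\eta\|g\|_{L^2(B)} .
\]
By the Hahn--Banach theorem, there is $f\in L^2(O)$ with $\|f\|_{L^2}\le C\eta^{-\alpha}$ and $\|Gf-V\|_{L^2(B)}\le\eta$. We conclude with (F1), after dividing $\eta$ by a constant.
\end{proof}

\begin{lemma}\label{lem:base}
There are $\kappa,t_0\in(0,1)$ with the following property. If $V$ is real, holomorphic and divergence free on $\BB(C_0r)$, with $|V|\le t\le t_0$, then some map $\Phi$, realized on $\BB(r)$ at cost $1$, satisfies $|\Phi-\id-V|\le t^{1+\kappa}$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(C_0r)$. In the variables $\zeta_j=\sin\lambda z_j$, the matrix field $\mathcal AV$ is holomorphic and $O(t)$ for $|\zeta_j|<1/2$, whereas $|\zeta_j|\le1/8$ on $\BB(4r)$. Truncate its Taylor series in $\zeta$ at degree $d$ and apply $\Dv$. Up to $O(t2^{-d})$ on $\BB(3r)$, this writes $V$ as a sum of at most $Cd^N$ fields $\re(\beta be^{ik\cdot x})$, extended holomorphically. Here $k,b\in\R^N$ satisfy $\lambda\le|k|=|b|\le\lambda d$ and $b\cdot k=0$, and $|\beta|\le te^{Cd}$.

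As in Calder\'on's argument \cite{Cal}, the functions $h_\pm=e^{(ik\pm b)\cdot x/2}$ are harmonic. With $[X,Y]=X\cdot\nabla Y-Y\cdot\nabla X$, one finds
\[
[\nabla h_+,\nabla h_-]=\tfrac12|k|^2\,be^{ik\cdot x}.
\]
Taking real parts, we get $V=\sum[X_\nu,Y_\nu]+O(t2^{-d})$ with at most $Cd^N$ terms. The $X_\nu$ and $Y_\nu$ are gradients of real harmonic functions, bounded by $t^{1/2}e^{Cd}$ on $\BB(2C_0r)$.

Replace them by admissible fields, using Lemma~\ref{lem:runge} with relative error $\eta$. Let $\Phi$ be the product over $\nu$ of the commutators of their time-one maps. Its cost is at most $t^{1/2}e^{Cd}\eta^{-\alpha}$, and on $\BB(r)$
\[
|\Phi-\id-V|\le Ct2^{-d}+e^{Cd}\big(t\eta+t^{3/2}\big),
\]
as long as $t^{1/2}e^{Cd}$ is small. It remains to take $\eta=t^{1/(4\alpha)}$ and $d=\lceil c\log(1/t)\rceil$, with $c$ so small that $e^{Cd}\le\eta^{-1/2}$ for small $t$.
\end{proof}

\subsection{Fields of high frequency}

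Lemma~\ref{lem:base} cannot be iterated indefinitely, because it divides the radius of the domain by $C_0$. We overcome this by winding the domain around a circle, which turns a high frequency into a much lower one. Put
\[
r_1=r_0+2,\qquad\Lambda=\frac{\pi}{2r_1}\Z^N,\qquad T(r,\rho)=\{z\in\CC^N:|\re z|<r,\ |\im z|<\rho\}.
\]
A \emph{mode} of frequency $k\in\Lambda\setminus\{0\}$ is the holomorphic extension of $\re(be^{ik\cdot x})$, where $b\in\CC^N$, $|b|=1$ and $b\cdot k=0$.

\begin{lemma}\label{lem:coil}
If $R=R(N,r_0)$ is large enough, there are $C_*$ and $\kappa\in(0,1)$ with the following property. Let $0<\rho<1/10$, let $n\ge\max(1/\rho,C_*)$, and let $Y$ be a mode of frequency $k$ with $|k|\le n$. Then there is a real holomorphic divergence free field $W$ on $T(r_1,\rho)$ such that:
\begin{itemize}
\item[(a)] $|W-Y|\le n^{-N-3}e^{\rho|k|}$;
\item[(b)] if $t\in\R$ and $\tilde t:=|t|\,n^{C_*}e^{C_*\rho n}\le1$, then some map realized on $T(r_1,\rho)$ at cost $n^{C_*}$ is within $\tilde t^{\,1+\kappa}$ of $\id+tW$.
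\end{itemize}
\end{lemma}

\begin{proof}
We write the proof for $N=3$; for $N=2$ one drops the last coordinate. Let $T_1=T(r_1,\rho)$, $T_2=T(r_1+\frac12,2\rho)$ and $T_3=T(r_1+1,3\rho)$. Let $s>0$ be small, depending only on $N$ and $r_0$, and let $j=\lceil\rho|k|\rceil$. Then $js\le|k|$. So in suitable orthonormal coordinates $k=js(1,m,0)$, with $0\le m\le n/s$.

\medskip\noindent
{\bf Step 1. The winding map.} Define
\[
g_{\sigma,\mu}(z)=\Big(\varrho\sin\theta,\ \varrho\cos\theta-\frac1\sigma,\ z_3\Big),\qquad\varrho=\frac{\sqrt{1+2\sigma z_2}}{\sigma},\qquad\theta=\sigma(z_1+\mu z_2).
\]
These maps have Jacobian $1$. The family $g_{\sigma,0}$ extends holomorphically to $\sigma=0$, where it is the identity. We join the identity to $g:=g_{s,m}$ in two stages.

First, $\sigma$ runs from $0$ to $s$ with $\mu=0$. Let $r_2=r_1+3$. For $s$ small, the images of $T_3$ stay in $\BB(r_2)$, and the generating field is holomorphic and divergence free on $\BB(C_0r_2)$, where it is bounded together with its $\sigma$-derivative.

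Then $\mu$ runs from $0$ to $m$ with $\sigma=s$. This stage is generated by the fixed polynomial field
\[
\tfrac12\,\xi(X)\,(X_2+1/s,\,-X_1,\,0),\qquad\text{where }\xi(X)=s^2X_1^2+(1+sX_2)^2-1,
\]
because $\xi\circ g_{s,\mu}=2sz_2$. On $T_3$ we have $|\im\theta|\le3\rho|k|/j\le3$. So all the images of $T_3$ lie in $\BB(r_3-1)$, for some $r_3\ge r_2$ depending only on $N$ and $r_0$. We take $R=4C_0r_3$, and a value of $\kappa$ for which Lemma~\ref{lem:base} holds with both $r_2$ and $r_3$.

\medskip\noindent
{\bf Step 2. Its approximation.}
Cut this path into at most $Cn/\tau$ steps of length at most $\tau$, and denote its successive values by $g_l$. By Lemma~\ref{lem:base}, each step is realized at cost $1$ up to an error $O(\tau^{1+\kappa})$. On the $\rho/2$-neighborhood of $T_2$, Cauchy's estimates and $\det Dg_l=1$ bound $Dg_l$, $D^2g_l$ and $(Dg_l)^{-1}$ by $n^C$.

Suppose that the first $l$ realized steps compose to $g_l\circ(\id+h_l)$ on $T_2$, with $|h_l|\le\rho/4$. If $\tau$ is a large enough negative power of $n$, the inverse function theorem shows that the first $l+1$ compose to $g_{l+1}\circ(\id+h_{l+1})$, with $h_{l+1}$ holomorphic and $|h_{l+1}-h_l|\le n^C\tau^{1+\kappa}$. The sum of these increments is at most $n^C\tau^\kappa$. We can therefore realize on $T_2$, at cost $n^C$, a map
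\[
\tilde g=g\circ(\id+h),\qquad|h|\le n^{-N-6}.
\]

\medskip\noindent
{\bf Step 3. The field.}
Let $\pi_d$ be the Taylor polynomial of degree $d$ of $(1+\xi)^{-j/2}$ at $\xi=0$, and let
\[
F(X)=(1+sX_2+isX_1)^j\,\pi_d(\xi(X)).
\]
Since $j\theta=k\cdot z$, we have $F\circ g=e^{ik\cdot z}(1+2sz_2)^{j/2}\pi_d(2sz_2)$. On $T_3$, where $|2sz_2|\le1/8$, this differs from $e^{ik\cdot z}$ by at most $e^{Cj}4^{-d}$. We choose $d\le C(j+\log n)$ so that the difference is at most $n^{-N-6}$.

Write $b=\beta_1(m,-1,0)+\beta_2e_3$, with $|\beta_1|,|\beta_2|\le1$, and put
\[
V=\frac{\beta_1}{ijs}\,(\partial_2F,-\partial_1F,0)+\beta_2Fe_3 .
\]
This polynomial field is divergence free and bounded by $n^Ce^{C\rho n}$ on $\BB(C_0r_3)$. As $g$ preserves $z_3$ and $dz_1\wedge dz_2$, the pullback $g^*V=(Dg)^{-1}V\circ g$ is given by the same formula with $F\circ g$ in place of $F$. Hence $|g^*V-be^{ik\cdot z}|\le Cn^{-N-5}$ on $T_2$.

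Let $V'$ be the polynomial field equal to $\re V$ on $\R^N$, and let $W=\tilde g^*V'$. Since $|k||h|$ and $|Dh|$ are $O(n^{-N-5})$ on $T_1$, we obtain (a).

For (b), apply Lemma~\ref{lem:base} to $tV'$ with $r=r_3$, and call the resulting map $\Phi$. The set $\tilde g(T_2)$ contains an $n^{-C}$-neighborhood of $\tilde g(T_1)$, on which the first two derivatives of $\tilde g^{-1}$ are at most $n^C$. So, for $C_*$ large, $\tilde g^{-1}\circ\Phi\circ\tilde g$ is realized on $T_1$ at cost $n^{C_*}$. By Taylor's formula it is within $n^C(|t|n^Ce^{C\rho n})^{1+\kappa}\le\tilde t^{\,1+\kappa}$ of $\id+tW$.
\end{proof}

\subsection{Correction of the error}

\begin{lemma}\label{lem:newton}
There are $c_*,\kappa'\in(0,1)$ and $q\ge1$ such that the following holds for $L$ large. Let $r\in[r_1-1,r_1]$, $\rho\le L^{-3}$ and $e^{-L}\le\eta\le\rho^q$. Let $F=\id+E$ be real and holomorphic on $T(r,\rho)$, with Jacobian $1$ and $|E|\le\eta$. Put $T'=T(r-2/L,c_*\rho)$. Then some map $\Psi$, realized on $F(T')$ at cost $\rho^{-C}$, satisfies $|\Psi\circ F-\id|\le\eta^{1+\kappa'}$ on $T'$.
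\end{lemma}

\begin{proof}
Fix $\kappa_1\in(0,1)$ with $(1-C_*\kappa_1)(1+\kappa)\ge1+\kappa_1$. Define $n$ by $e^{-\rho n}=\eta^{\kappa_1}$, so that $1\le\rho n\le L$ and $n\le\rho^{-2}\le\eta^{-2/q}$. For functions of period $4r_1$ we use the norm
\[
\|g\|=\sum_{k\in\Lambda}e^{\rho\min(|k|,n)}|\hat g(k)| .
\]

\medskip\noindent
{\bf Step 1. An extension operator.}
Take $\chi$ equal to $1$ on $B(r-1/L)$ and supported in $B(r-1/(2L))$, whose $i$-th directional derivatives are at most $(CL)^ii!^2$. Let $g$ be holomorphic on $T(r,\rho)$ with $|g|\le1$. For $l\le2L$, the $l$-th directional derivatives of $\chi g$ are bounded by
\[
l!\,\rho^{-l}\sum_{i\le l}(CL\rho)^i\,i!\le2\,l!\,\rho^{-l}.
\]
Hence $|\widehat{\chi g}(k)|\le C\,l!\,(\rho|k|)^{-l}$. For $|k|\le n$ we take $l=\lfloor\rho|k|\rfloor$, and get the bound $Cne^{-\rho|k|}$. For $|k|>n$ we take $l=\lfloor\rho n\rfloor+N+2$, and get $Cne^{-\rho n}(n/|k|)^{N+2}$. Summing, we see that for a holomorphic field $V$ the periodic field $\mathcal EV:=\Dv(\chi\mathcal AV)$ satisfies
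\begin{equation}\label{eq:ext}
\|\mathcal EV\|\le Cn^{N+2}\sup_{T(r,\rho)}|V| .
\end{equation}
It is divergence free and has mean zero. By (F3), $\mathcal EV=V$ on $B(r-1/L)$ if $\dv V=0$. Since $\det(I+DE)=1$, we also have $\mathcal EE=E+O(\eta^2\rho^{-2})$ on this ball.

\medskip\noindent
{\bf Step 2. The linear problem.}
For each pair $\pm k$ with $0<|k|\le n$, take the modes $b\cos k\cdot z$ and $b\sin k\cdot z$, where $b$ runs over an orthonormal basis of $k^\perp$. Denote them by $Y_\nu$, their frequencies by $k_\nu$, and the fields of Lemma~\ref{lem:coil} by $W_\nu$. For $U=\sum t_\nu Y_\nu$ with real $t_\nu$, we have $\sum|t_\nu|e^{\rho|k_\nu|}\le C\|U\|$. So by \eqref{eq:ext} and Lemma~\ref{lem:coil}(a), the operator
\[
\mathcal KU=\sum t_\nu\,\mathcal E(W_\nu-Y_\nu)
\]
has norm at most $C/n\le1/2$.

Let $\Pi$ be the projection on the frequencies $|k|\le n$. A Neumann series solves $U+\Pi\mathcal KU=-\Pi\mathcal EE$, with $\|U\|\le n^C\eta$. The field $U+\mathcal KU+\mathcal EE$ has norm at most $n^C\eta$ and contains only frequencies $|k|>n$. It is therefore bounded on $\R^N$ by $n^C\eta e^{-\rho n}$. By Step~1,
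\begin{equation}\label{eq:lin}
\Big|E+\sum t_\nu W_\nu\Big|\le n^C\eta^{1+\kappa_1}\quad\text{on }B(r-1/L).
\end{equation}
Moreover $\sum|t_\nu W_\nu|\le n^C\eta$ on $T(r_1,\rho)$.

\medskip\noindent
{\bf Step 3. The correction.}
We have $\tilde t_\nu\le n^C\eta^{1-C_*\kappa_1}$, which is at most $1$ for $q$ large. Let $\Psi$ be the product of the $O(n^N)$ maps given by Lemma~\ref{lem:coil}(b). Its cost is at most $n^C\le\rho^{-2C}$. All the displacements add up to at most $n^C\eta$, which is less than $\rho/8$ for $q$ large. By Cauchy's estimates and the choice of $\kappa_1$,
\[
\Psi\circ F-\id=E+\sum t_\nu W_\nu+O(n^C\eta^{1+\kappa_1})\quad\text{on }T(r-1/L,\rho/2).
\]
This map is $O(n^C\eta)$ on that tube, and $O(n^C\eta^{1+\kappa_1})$ at its real points by \eqref{eq:lin}.

We apply the two-constants theorem on the half-discs $\{x+\zeta v:|\zeta|<\rho/2,\ \im\zeta>0\}$, where $x\in B(r-2/L)$ and $v$ is a real unit vector. For $c_*$ small, the diameter has harmonic measure at least $1/2$ at the points $|\zeta|\le c_*\rho$. This gives the bound $n^C\eta^{1+\kappa_1/2}$ on $T'$. The lemma follows with $\kappa'=\kappa_1/4$ and $q$ large.
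\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $L=C_1(A^3+\log(1/\delta))$ with $C_1$ large. Let $V$ generate one of the strokes, and view it as periodic. By (F2), its truncation $V'$ to $|k|\le L^4$ is within $e^{-L}$ of $V$. With $\rho_0=L^{-4}$, we also have $|V'|\le L^C$ for $|\im z|<2\rho_0$. Choose an integer $1/\tau$ between $L$ and $L^C$ such that the flow $F$ of $V'$ at time $-\tau$ is within $\rho_0^q$ of the identity on $T(r_1,\rho_0)$.

Starting from $F$, we apply Lemma~\ref{lem:newton} until $\eta<e^{-L}$. The condition $\eta\le\rho^q$ persists because $\rho_0^{\kappa'}\le c_*$. There are $O(\log L)$ iterations, so $\rho\ge L^{-C}$ and $r\ge r_1-1/2$ throughout. The product of the corrections is realized on $B(r_0+1)$ at cost $L^C$. On that ball it is within $e^{-L}$ of $F^{-1}$, hence within $2e^{-L}$ of the flow of $V$ at time $\tau$.

The latter flow preserves $B(r_0)$ and is $e^{CA^2\tau}$-Lipschitz. Composing at most $A/\tau$ such approximations, we stay within $2(A/\tau)e^{CA^3-L}\le\delta$ of the exact composition at the end of every step. In particular each step starts in $B(r_0+1)$, and the total cost is at most $L^C$.
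\end{proof}

\section{Proof of Theorem \ref{th:upper}}

Let $P$ be a reversible circuit of size at most $S$ with $|P(D_0)\sd D_1|\le\eps$. We write $\ell=2^{-\nu}$ and may assume $S\ge\nu\ge2$. We shall imitate $P$ by a word and then apply Proposition~\ref{prop:fast}.

\subsection{Confining the circuit}

The gates of $P$ may carry $D_0$ all over $[0,1)^N$, where the fluid cannot go. We first bring the computation inside the dyadic cube $Q^+\supset Q$ of side $2\ell$, by treating a small fraction of $Q$ at a time.

Call the digits of ranks $1,\dots,\nu$ the \emph{head} of a point, and those of ranks $S+1,\dots,S+\nu$ its \emph{label}. Let $a_0$ be the common head of the points of $Q$. Let $\hat P$ be obtained from $P$ by letting the label play the role of the head. For each $a\in\mathbb F_2^{N\nu}$ in turn, we perform three operations:
\begin{itemize}
\item flip $x_{1,\nu}$ if the label is $a$;
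\item if $x_{1,\nu}$ differs from its value on $Q$, add $a+a_0$ to the label, apply $\hat P$, and add $a+a_0$ again;
\item flip $x_{1,\nu}$ if the label is $a$.
\end{itemize}
By Lemma~\ref{lem:flip}(a), the result is a reversible circuit $P'$ of size $S'\le S^C$. It involves no digit of rank less than $\nu$.

If $x$ and $P(x)$ both lie in $Q$, only the round in which $a$ is the label of $x$ has an effect, and $P'(x)=P(x)$. Thus $P'(D_0)\supset P(D_0)\cap D_1$. As all three sets $P'(D_0)$, $P(D_0)$ and $D_1$ have the same volume,
\begin{equation}\label{eq:Pprime}
|P'(D_0)\sd D_1|\le\eps .
\end{equation}
From now on we rescale $Q^+$ to $[0,1)^N$. Then $P'$ is a reversible circuit on this cube.

\subsection{Reduction to slips}

We use two kinds of \emph{moves} of $[0,1)^N$. The first are the permutations, by translations, of the $8^N$ dyadic cubes of side $1/8$. The second are the baker's maps
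\[
(x_i,x_j)\mapsto\big(2x_i-x_{i,1},\ (x_j+x_{i,1})/2\big),\qquad i\ne j,
\]
which transfer the leading digit of $x_i$ to $x_j$. Conjugating the exchange of $x_{i,1}$ and $x_{i,2}$ by a power of a baker's map exchanges any two consecutive digits of $x_i$. So the digits involved in a gate can be brought to rank at most $3$ and taken back. Hence $P'$ is a product of at most $CS'^3$ moves.

A \emph{slip} is a map $x\mapsto x+a\mathbf 1_{\{x_j\ge b\}}e_i$ of $\R^N$, with $i\ne j$ and $a,b\in\frac18\Z$. Consider the cells of the grid $\frac18\Z^N$, indexed by $y\in\Z^N$. On a finite set of cells, products of slips realize every map $y_i\mapsto y_i+\theta(y_j)$ with $\theta:\Z\to\Z$.

Given a finite list of distinct cells, we can thus make their first indices distinct, by adding large multiples of the other indices. We can then move the $l$-th cell to $y_2=l$ (and $y_3=0$), and finally to $y_1=0$. Since the inverse of a slip is a slip, any such list can be sent to any other of the same length.

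It follows that each move coincides on $[0,1)^N$ with a product of slips, preceded in the case of a baker's map by the linear map $(x_i,x_j)\mapsto(2x_i,x_j/2)$. We fix these finitely many factorizations. All their intermediate images lie in a bounded set depending only on $N$.

\subsection{Smoothing a slip}

Let $\vartheta$ be a nondecreasing function of finite order with $\vartheta=0$ on $(-\infty,-1]$ and $\vartheta(y)+\vartheta(-y)=1$. The map $\sigma_m(x)=x+\vartheta(2^mx_2)e_1$ agrees with a slip outside a layer of width $2^{1-m}$. Its derivatives are exponentially large in $m$, but it is a short word.

\begin{lemma}\label{lem:cut}
For every $K\ge1$ there are $r_0$ and $C$ such that, for all $m\ge1$, the map $\sigma_m$ coincides on $[-K,K]^N$ with a word of size $Cm^C$.
\end{lemma}

\begin{proof}
We work in the plane, with coordinates $(x,y)$; for $N=3$ one multiplies all fields by a cutoff in the third variable. A stream function $H$ generates the field $(\partial_yH,-\partial_xH)$.

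Let $b=K+2$ and $Z=[-b,b]^2$. Let $v$ be odd, compactly supported and of finite order, with $v(x)=x$ on $[0,b]$ and $v\ge0$ on $[0,\infty)$. The flow $\Gamma_t$ of $H=v(x)v(y)$ is $(e^tx,e^{-t}y)$ as long as the orbit remains in $Z$.

Put $a=c/m^2$ with $c$ small. We claim that an orbit which starts in $Z_a=[-2a,2a]\times[-1,1]$ and leaves $Z$ does not come back before time $m$. By symmetry we may assume $x,y\ge0$. The orbit leaves through the side $x=b$, at a height $y\le1$. As long as $y\le b$ we have $\dot x=v(x)\ge0$. So, before coming back, the orbit must cross the band $1\le y\le2$ with $x\ge b$. There $v(x)=H/y\le2a$. Since $v$ is nonnegative with bounded derivatives on $[0,\infty)$, we have $v'^2\le Cv$ on $[b,\infty)$. Thus $|\dot y|=|v'(x)|y\le C\sqrt a$, and the crossing takes a time larger than $m$.

The function $\vartheta(2y)-\vartheta(y)$ is odd, so it has a primitive $G$ supported in $[-1,1]$. Let $\chi$ be a cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $j\le m$ with $2^j\ge b/a$, let $\Theta_j$ be the stroke with stream function $2^{-j}\chi(x/a)G(y)$. It has order $Cm^C$ and is the identity outside $Z_a$. We claim that for $|x|\le K+1$ and $|y|\le K$,
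\begin{equation}\label{eq:layer}
\Gamma_{j\log2}\circ\Theta_j\circ\Gamma_{-j\log2}(x,y)=\big(x+G'(2^jy),\,y\big).
\end{equation}
If $|y|\le2^{-j}$, the point is sent to $(2^{-j}x,2^jy)$, sheared within the region where $\chi(\cdot/a)=1$, and sent back linearly. If $|y|>2^{-j}$, then $\Gamma_{-j\log2}(x,y)\notin Z_a$. Otherwise its orbit, which cannot leave $Z$ and return in so short a time, would stay in $Z$ and end at a height at most $2^{-j}$. In that case both sides of \eqref{eq:layer} equal $(x,y)$.

The right-hand side of \eqref{eq:layer} is $\sigma_{j+1}\circ\sigma_j^{-1}$, and the left-hand side consists of $2j+1$ strokes. Let $j_0$ be the least integer with $2^{j_0}\ge b/a$. For $j\le j_0$, cutting off a stream function outside $Z$ shows that $\sigma_j$ agrees on $[-K,K]^2$ with one stroke of order $Cm^C$. This settles the case $m\le j_0$. For $m>j_0$ we compose $\sigma_{j_0}$ with the maps \eqref{eq:layer} for $j_0\le j<m$.
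\end{proof}

\subsection{End of the proof}

Each of our slips is conjugate by a similarity to $x\mapsto x+\mathbf 1_{\{x_2\ge0\}}e_1$. By Lemma~\ref{lem:cut}, it coincides with a word of size $Cm^C$ on the relevant bounded set, except on a subset of volume $C2^{-m}$. The linear maps coincide with strokes on that bounded set. All these words are supported in a ball $B(r_0)$ with $r_0=r_0(N)\ge2$. We choose $R_N$ so that, in the rescaled coordinates, $\omega$ contains the ball $B(R)$ of Proposition~\ref{prop:fast}.

Slips and our linear maps preserve volume, so the exceptional volumes add. Hence there is a word $w$ of size $C(S+m)^C$ equal to $P'$ on $[0,1)^N$, outside a set of volume at most $CS'^32^{-m}$. Proposition~\ref{prop:fast} gives a confining control with $|\phi_1^u-w|\le\delta$ on $[0,1)^N$.

Let $x\in D_0$ satisfy $w(x)=P'(x)$, and lie farther than $\delta$ from $\gamma_0$ and from the faces of the dyadic cubes of side $2^{-S'}$. Then $P'$ is a translation on the closed ball of center $x$ and radius $\delta$, and this ball lies in $D_0$. So $\phi_1^u(x)\in P'(D_0)$. Consequently
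\[
|\phi_1^u(D_0)\sd P'(D_0)|\le CS'^32^{-m}+C2^{S'}\delta .
\]
This is at most $\eps$ for suitable $m$ and $\log(1/\delta)$ bounded by $C(S'+\log(1/\eps))$. Then $J(u)\le C(S+\log(1/\eps))^C$, and Theorem~\ref{th:upper} follows from \eqref{eq:Pprime}. \qed

\section{Proof of Theorem \ref{th:per}}

We rescale $Q$ to $[0,1)^2$. This shifts the ranks of the digits by a constant, and multiplies costs and errors by constants.

\medskip\noindent
{\bf Step 1. The curve.}
Let $\chi(t)=\exp(-1/(t(1-t)))$ on $(0,1)$ and $\chi=0$ elsewhere; this function has finite order. For $n\ge3$, divide the interval $I_n=[\frac12+2^{-n},\frac12+2^{1-n})$ into $2^{2n^2}$ intervals of length $\ell_n=2^{-n-2n^2}$. We index them by pairs $(X,Y)$ of $n\times n$ matrices with entries in $\{0,1\}$: after the first $n$ digits of a point come the entries of $X$, then those of $Y$. On the interval $[\xi,\xi+\ell_n)$ with index $(X,Y)$ we put
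\[
f(x)=2^{-n^3}\chi\big((x-\xi)/\ell_n\big)
\]
if $Y$ is a permutation matrix and $Y\le X$ entrywise. Everywhere else $f=0$.

Since $2^{-n^3}\ell_n^{-k}\to0$ for every $k$, the function $f$ is smooth, and its definition evaluates it in polynomial time. Also $D_1\subset Q$. The intervals with a given $X$ form an interval $I_X\subset[1/2,3/4]$, and
\begin{equation}\label{eq:count}
\int_{I_X}f=2^{-n^3}\ell_n\Big(\int\chi\Big)\operatorname{per}X .
\end{equation}

\medskip\noindent
{\bf Step 2. Proof of \eqref{eq:cheap}.}
To evaluate $f$ within $C2^{-S}$, we need only the first $S$ digits of $x$ and the indices $n\le S^{1/3}$. For each such $n$, the conditions on $x$, $X$ and $Y$ are tested in depth $O(\log S)$. By (F2), $\chi$ may be replaced on $[0,1]$ by its Fourier series truncated at degree $S^3$, which is evaluated in depth $O(\log S)$ as in Step~3 of Section~\ref{sec:lower}.

Lemma~\ref{lem:flip}(b) gives a reversible circuit $P$ of size $S^C$ which is within $C2^{-S}$ of $(x_1,x_2+f(x_1))$ on $D_0$. As $\gamma_1$ is smooth, $|P(D_0)\sd D_1|\le C2^{-S}$. Now \eqref{eq:cheap} follows from Theorem~\ref{th:upper}.

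\medskip\noindent
{\bf Step 3. The action of a flow.}
Let $u$ be a confining control of cost $M$. The function $\psi=a_{12}$ of \eqref{eq:potential} is biharmonic in $\Omega$, satisfies $\|\psi\|_{L^2}\le C\|u\|_{H^1}$, and gives $u=(\partial_2\psi,-\partial_1\psi)$. By Cartan's formula, the Lie derivative of $\lambda=x_2\,dx_1$ along $u$ is $d(x_2u_1-\psi)$. So for every arc $\alpha$ of $\gamma_0$ running from $x$ to $x'$,
\begin{equation}\label{eq:action}
\int_{\phi_1^u(\alpha)}\lambda=\int_\alpha\lambda+\mathcal S(x')-\mathcal S(x),\qquad\mathcal S(x):=\int_0^1(x_2u_1-\psi)\big(t,\phi_t^u(x)\big)\,dt .
\end{equation}
The integral along the whole transported arc is thus determined by two trajectories.

We claim that $\phi_1^u$ and $\mathcal S$ can be evaluated on $\gamma_0$, within $2^{-S}$, by Boolean circuits of size $C(S+M)^C$. By (F1), we can cover $\overline\omega$ by finitely many balls of a small radius $r$ such that $u$ and $\psi$ extend to the concentric complex balls of radius $16r$, with the bound $C\|u(t)\|_{H^1}$. Cut $[0,1]$ into $C(M+1)$ intervals of sufficiently small cost.

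On each time interval, the flow map and the contribution to $\mathcal S$ are holomorphic and bounded by $C$ on the complex balls of radius $8r$. On the real balls of radius $2r$ they are therefore given within $2^{-S'}$ by polynomials of degree $CS'$, with coefficients of $CS'$ digits. We build these coefficients into the circuit and evaluate the polynomials one time interval after another, choosing each time a ball which contains the current point. Errors are amplified by at most $e^{C(M+1)}$, so $S'=S+C(M+1)$ suffices.

\medskip\noindent
{\bf Conclusion.}
It is enough to prove \eqref{eq:per} for large $n$. Let $\eps=2^{-3n^3}$, and suppose that $\phi_1^u(\gamma_0)$ is within $C\eps$ of $\gamma_1$ in $C^1$. Let $y_0$ be the function whose graph is the upper half of $\gamma_0$. Then an arc of $\phi_1^u(\gamma_0)$ is the graph, over $[3/8,4/5]$, of a function $y$ with $|y-y_0-f|\le C\eps$. It is the image of an arc of $\gamma_0$, on which the abscissa of $\phi_1^u$ is a monotone and $Ce^{CM}$-Lipschitz function of the angle.

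Given $X$, we locate on this arc of $\gamma_0$ two points whose images have abscissae within $C\eps$ of the endpoints of $I_X$. This is done by bisection in the angle, from two initial angles built into the circuit. At each step the abscissa is evaluated within $\eps$. If the computed value is within $2\eps$ of the desired one we stop; otherwise the comparison is correct and we continue. After $C(M+n^3)$ steps the required accuracy is reached.

By \eqref{eq:action} and Step~3, we then obtain $\int_{I_X}y$ within $C\eps$. Subtracting the elementary integral of $y_0$ gives $\int_{I_X}f$ within $C\eps$. The coefficient of $\operatorname{per}X$ in \eqref{eq:count} is at least $c2^{-2n^3}$, so a division and a rounding give $\operatorname{per}X$ exactly. The whole Boolean circuit has size at most $C(M+n)^C$, which proves \eqref{eq:per}. \qed

\section{A final remark}

Theorems~\ref{th:lower} and \ref{th:upper} separate targets of the same fineness, already at a fixed accuracy. Let $Q$ be as in Theorem~\ref{th:upper}, rescaled to $[0,1)^N$, and let $D_0$ be the concentric ball of radius $3/8$. For $h:\{0,1\}^n\to\{0,1\}$ with $n\ge2$, let $D_h$ be the image of $D_0$ under
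\[
x\mapsto x+\tfrac1{16}\,h(x_{1,1},\dots,x_{1,n})\,e_2 .
\]

\begin{theorem}
There are $\eps_0,c>0$ with the following properties. If $h$ has a Boolean circuit of depth $K\log n$, as the parity function does, then $\Cost(D_h,\eps_0)\le n^{C(K)}$. On the other hand, the proportion of the functions $h$ for which $\Cost(D_h,\eps_0)\ge2^{cn}$ tends to $1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:flip}(b) and Theorem~\ref{th:upper}.

For the second, consider the $2^{n-1}$ arguments of $h$ which correspond to $1/4\le x_1<3/4$. Each of them at which $h\ne h'$ contributes at least $c2^{-n}$ to $|D_h\sd D_{h'}|$. So, for $\eps_0$ small, two functions whose sets are both within $2\eps_0$ of a given $P(D_0)$ differ on at most a quarter of these arguments. By Hoeffding's inequality, one reversible circuit thus serves a proportion at most $\exp(-c2^n)$ of the functions. There are at most $S^{CS}$ reversible circuits of size at most $S\ge2$. Hence $\Gates(D_h,2\eps_0)\ge2^{n/2}$ for a proportion tending to $1$, and Theorem~\ref{th:lower} applies.
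\end{proof}

In particular, a superpolynomial lower bound on the cost for an explicit family of such targets would prove that the corresponding Boolean functions have no circuits of logarithmic depth.

Three questions are left open. We have not removed the smallness of $Q$ from Theorem~\ref{th:upper}; our proof uses the space around $Q$ for the slips and the winding. We have no upper bound for $\Cost^1$ matching \eqref{eq:per}. Finally, both lower bounds use the confinement to $\omega$, and say nothing about motions which come arbitrarily close to $\partial\Omega$.

\end{document}
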